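\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[body={15.2true cm,24true cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Which Eigenvalues Can the Inexact Rayleigh Quotient Iteration
Compute with a Fixed Number of Lanczos Steps?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hermitian inexact Rayleigh quotient iteration (RQI) in which
every shifted linear system is solved by a fixed number $m\ge2$ of Lanczos
steps, with no inner tolerance. We work in exact arithmetic, with a simple
eigenvalue of a matrix that has more than $m$ distinct eigenvalues.
Local convergence is decided by a number $\kappa$, the value of an extremal
problem for polynomials of degree $2m-2$ on the rest of the spectrum.
If $\kappa>1$, the eigenvalue attracts: the method converges at least linearly
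from an open cone of nearby starting vectors. If $\kappa<1$, it repels: for
almost every direction of the initial error, the iterates leave a neighborhood
of the eigenvector whose size is independent of how small that error is. With
the other eigenvalues fixed, $\kappa=1$ occurs at only finitely many positions.
For $m=2$, apart from ties, only the two extreme eigenvalues and the one nearest
the midpoint of the spectrum attract. The second eigenvalue of the
one-dimensional discrete Laplacian of order $n$ repels whenever
$m-1<(n+1)/6$. For fixed $m\ge3$ and spectra that become dense in $[-1,1]$, the
attracting interior eigenvalues are asymptotically those in a union of $2m-3$
intervals, which we identify. In this limit, the number of inner steps needed at
relative distance $\varrho$ from the nearer end of the spectrum is of exact order
$\varrho^{-1/2}$. The criterion extends to tuned preconditioners that fix the
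current iterate, and hence to the simplified Jacobi--Davidson method with a
fixed number of preconditioned conjugate gradient steps.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\mathbb{C}^{n\times n}$ be a large Hermitian matrix, and suppose that we
want an eigenpair
\begin{equation}
Ax=\lambda x,\qquad \|x\|=1,
\end{equation}
with $\lambda$ simple. Given a unit vector $u_k$, the Rayleigh quotient
iteration (RQI) forms $\theta_k=u_k^*Au_k$ and obtains $u_{k+1}$ by normalizing
the solution of
\begin{equation}\label{inner}
(A-\theta_kI)w=u_k .
\end{equation}
In the inexact RQI, this system is solved by an inner iteration. The basic
question about the method is how little inner work is enough.

The usual answers are stated in terms of the inner residual norm $\xi_{k+1}$; see
Smit and Paardekooper \cite{smit}, van den Eshof \cite{eshof}, Simoncini and
Eld\'en \cite{simoncini}, and Xue and Elman \cite{xue}. Jia \cite{jia} showed that
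the Lanczos method permits remarkably large residuals. Local convergence is
quadratic for bounded $\xi_{k+1}$, even above one, and it remains linear when
$\xi_{k+1}$ is a small multiple of $1/\|r_k\|$, where $r_k=(A-\theta_kI)u_k$.
This led him to drop the tolerance and to take the same number $m$ of Lanczos
steps at every outer iteration. In his experiments a small $m$ worked well for the
smallest eigenvalue, while interior eigenvalues required a much larger one.

Theorems about tolerances do not explain this, because a fixed $m$ gives no
control of $\xi_{k+1}$. Near an extreme eigenvalue the underlying correction
equation is definite, and the theory of conjugate gradients (CG) applies; see
Notay \cite{notay}. Near an interior eigenvalue it is indefinite, and the Lanczos
iterate minimizes nothing. To our knowledge, no earlier result decides whether
a given $m$ can compute a given interior eigenvalue.

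We settle the local form of this question, apart from a borderline case.
Theorem~\ref{thm:main} gives a criterion for a simple eigenvalue to attract an open
cone of nearby starting vectors or to repel almost every direction of error.
It depends only on $m$ and the spectrum. In the repelling case, improving the
starting vector merely postpones the departure. We then evaluate the criterion.
\begin{itemize}
\item For $m=2$, an interior eigenvalue attracts if it is the unique eigenvalue
nearest the midpoint of the spectrum, and repels if another one is nearer
(Theorem~\ref{thm:two}).
\item An explicit lower bound on $m$ holds for each individual matrix
(Theorem~\ref{thm:edge}). For the one-dimensional Laplacian of order $n$, two inner
steps suffice for the first eigenvalue, but the second needs more than $n/6$.
\item For fixed $m\ge3$ and spectra that become dense in an interval, the
attracting interior eigenvalues form $2m-3$ bands, which may overlap
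(Theorem~\ref{thm:bands}). The zone excluded at each end has relative width of
exact order $m^{-2}$ (Theorem~\ref{thm:cover}).
\end{itemize}

The analysis rests on the observation that, near $x$, the direction of the residual
follows the iteration studied by Akaike \cite{akaike} and Forsythe
\cite{forsythe} for restarted CG; see also \cite{pwz,flt}. Colbrook, Stepaniants and
Townsend \cite{cst} have shown that these directions need not approach a
two-cycle. The associated polynomials do converge, however, and that is all we need.
Their convergence goes back to Zhuk, as does local convergence near strictly
stable two-cycles; see the account in \cite[Section 1.3]{cst}. We include proofs
of the known facts that we use and credit them where they occur. Those works
describe limiting directions. The new results here are the criterion for
attraction in the indefinite case, its validity for the nonlinear
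eigenvalue iteration, and the location of the eigenvalues that satisfy it.

Section~\ref{sec:prelim} describes the method and the iteration for the
directions. Section~\ref{sec:main} proves the criterion, and
Section~\ref{sec:where} evaluates it. Section~\ref{sec:tuned} treats tuned
preconditioning, and Section~\ref{sec:conc} concludes.

We write $\|\cdot\|$ for the 2-norm of a vector, a matrix or the coefficients of
a polynomial, and ${\cal K}_m(A,u)=\mathrm{span}\{u,Au,\ldots,A^{m-1}u\}$.
Polynomials have real coefficients, arithmetic is exact, and $C$ denotes a
constant that may change from line to line. If $A$ is real, all results also
hold with real vectors.

\section{The inexact RQI and the restarted Lanczos map}\label{sec:prelim}

Fix $m\ge2$ and put $s=m-1$. Let $E$ be the set of distinct eigenvalues of $A$
other than $\lambda$. We assume throughout that $|E|\ge s+1$, since otherwise $m$
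Lanczos steps give the exact RQI.

\begin{algorithm}
\caption{The inexact RQI with $m$ Lanczos steps}\label{alg}
\begin{algorithmic}[1]
\STATE Choose a unit vector $u_0$.
\FOR{$k=0,1,\ldots$}
\STATE $\theta_k=u_k^*Au_k$. Stop if $Au_k=\theta_ku_k$.
\STATE Find $0\ne w\in{\cal K}_m(A,u_k)$ such that the orthogonal projection of
$(A-\theta_kI)w$ onto ${\cal K}_m(A,u_k)$ is a multiple of $u_k$.
\STATE $u_{k+1}=w/\|w\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the Lanczos basis, $A-\theta_kI$ is represented by an unreduced tridiagonal matrix,
so Step 4 determines $w$ up to a scalar. If this matrix is nonsingular, $w$ is a
multiple of the Lanczos solution of \eqref{inner} used in \cite{jia}. If it is singular,
$w$ is its null vector, as is customary for RQI.

Let $\phi_k$ be the acute angle between $u_k$ and $x$. We write
\[
u_0=\frac{x+\varepsilon e}{\sqrt{1+\varepsilon^2}},\qquad
e\perp x,\quad\|e\|=1,\quad\varepsilon=\tan\phi_0 .
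\]
We call $\lambda$ \emph{attracting} if there are a nonempty open set $U$ of
directions $e$ and constants $\varepsilon_0>0$, $\gamma<1$ and $C$ such that
\begin{equation}\label{attract}
\tan\phi_k\le C\gamma^k\varepsilon\qquad
(k\ge0,\ e\in U,\ 0<\varepsilon\le\varepsilon_0).
\end{equation}
We call $\lambda$ \emph{repelling} if for almost every direction $e$ there is a
$\delta(e)>0$ such that
\begin{equation}\label{repel}
\sup_{k\ge0}\,\tan\phi_k>\delta(e)\qquad\text{for every }\varepsilon>0 .
\end{equation}
The two properties exclude each other.

\subsection{Admissible polynomials}

A polynomial $F$ of degree at most $2s$ is \emph{cyclic} if there are nodes
$t_0<\cdots<t_s$ in $E$ such that $F(t_i)=1$ for all $i$ and $F$ has a zero in each
interval $(t_{i-1},t_i)$. It is \emph{admissible} if also $|F|\le1$ on $E$, and
\emph{strictly admissible} if $|F|<1$ on $E\setminus\{t_0,\ldots,t_s\}$. Define
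\begin{equation}\label{kappa}
\kappa=\kappa_s(E,\lambda)=\sup\{|F(\lambda)|:\ F\text{ admissible}\}.
\end{equation}
Admissible polynomials exist by Lemma~\ref{lem:generic} below. They form a closed
set, which is compact if $|E|>2s$.

A cyclic $F$ has exactly two zeros $a_i\le b_i$ in each $(t_{i-1},t_i)$, counted
with multiplicity, and no others. Hence it has exactly one critical point between
consecutive distinct zeros, and it is strictly monotone on $(-\infty,a_1]$ and on
$[b_s,\infty)$. In particular $F>1$ outside $[t_0,t_s]$, so that an admissible $F$ has
$t_0=\min E$ and $t_s=\max E$. We will often use the consequence
\begin{equation}\label{inside}
t_0<\lambda<t_s,\quad |F(\lambda)|\ge1\quad\Longrightarrow\quad a_1<\lambda<b_s .
\end{equation}

\begin{lemma}\label{lem:strict}
Every admissible polynomial is a limit of strictly admissible ones. For fixed
$E$ and $s$, only finitely many $\lambda\notin E$ satisfy $\kappa_s(E,\lambda)=1$.
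\end{lemma}

\begin{proof}
Let $F$ be admissible. Give the interval $[a_i,b_i]$ the sign $\sigma_i=+$ if it
contains a point of $E$ where $F=-1$, and the sign $\sigma_i=-$ otherwise.
For $1\le i<s$, the interval $(b_i,a_{i+1})$ contains one or two points of $E$ where
$F=1$. Call them $t_i^-\le t_i^+$, choose $t_i'\in(t_i^+,a_{i+1})$, and put
\[
\Delta_i(y)=
\begin{cases}
y-t_i^-,&(\sigma_i,\sigma_{i+1})=(+,-),\\
y-t_i^+,&(\sigma_i,\sigma_{i+1})=(-,+),\\
(y-t_i^-)^2,&(\sigma_i,\sigma_{i+1})=(-,-),\\
(y-t_i^-)(y-t_i'),&(\sigma_i,\sigma_{i+1})=(+,+).
\end{cases}
\]
The polynomial $\Delta=\pm(y-t_0)(y-t_s)\prod_i\Delta_i$ has degree at most $2s$. With
the right overall sign, it has the sign $\sigma_i$ on each $[a_i,b_i]$. It vanishes at
one of $t_i^\pm$, which we take as the new node, and it is negative at the other
if the two differ.

Thus, for small $\eta>0$, the polynomial $F+\eta\Delta$ equals one at the new nodes and
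has modulus less than one on the rest of $E$. It is negative somewhere in each
$[a_i,b_i]$. This is clear if $a_i<b_i$, and if $a_i=b_i$ it follows from $\sigma_i=-$.
So $F+\eta\Delta$ is strictly admissible.

The set of $\lambda\notin E$ with $\kappa_s(E,\lambda)=1$ is semialgebraic. If it is
infinite, it therefore contains an open interval. All admissible polynomials are
bounded by one on this interval, so they form a compact set. Hence, at a point
$\lambda$ of the interval, some admissible $F$ has a local maximum of $|F|$ equal to one.
If $F(\lambda)=1$, then $\lambda$ is the unique maximum point of $F$ in some
$(b_i,a_{i+1})$, which contradicts $F(t_i)=1$. If $F(\lambda)=-1$, then $\lambda$ is
the unique minimum point in some $[a_i,b_i]$. Then $\sigma_i=-$ and
$(F+\eta\Delta)(\lambda)<-1$, again a contradiction.
\end{proof}

\subsection{The restarted Lanczos map}

Let $B$ be a Hermitian operator with spectrum $E$. The \emph{weights} of a vector
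$v$ are the squared norms of its projections onto the eigenspaces of $B$, and its
\emph{support} is the set of eigenvalues with positive weight. Let ${\cal D}$ be the
open set of vectors whose support has more than $s$ points. For $v\in{\cal D}$, let
$P_v$ be the monic polynomial of degree $s$ with $P_v(B)v\perp{\cal K}_s(B,v)$, and put
\[
\tau(v)=\frac{\|P_v(B)v\|}{\|v\|},\qquad
\Phi(v)=\frac{P_v(B)v}{\tau(v)},\qquad \Psi=\Phi\circ\Phi,\qquad
F_v=\frac{P_vP_{\Phi(v)}}{\tau(v)\,\tau(\Phi(v))}.
\]
Then $\Psi(v)=F_v(B)v$. These maps are real analytic, and $P_v$, $\tau(v)$ and $F_v$
depend only on the normalized weights. The number $\tau(v)$ is the minimum of
$\|Q(B)v\|/\|v\|$ over monic $Q$ of degree $s$. This minimum is upper semicontinuous
and vanishes off ${\cal D}$, so for $c>0$ the set
\[
{\cal C}_c=\{v:\ \|v\|=1,\ \tau(v)\ge c\}
\]
is a compact subset of ${\cal D}$. The maps above are Lipschitz continuous on it.

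The next two lemmas are essentially known. Lemma~\ref{lem:forsythe}(i) and the
description of the cycles are due to Forsythe \cite{forsythe}. For
Lemma~\ref{lem:forsythe}(ii) and the idea of (iii), see
\cite[Lemmas 2.1 and 3.3]{cst}, and also \cite{fllt} for $s=2$.

\begin{lemma}\label{lem:forsythe}
Let $v\in{\cal C}_c$.
\begin{enumerate}
\item[(i)] $\tau(\Phi(v))\ge\tau(v)$ and $v^*\Psi(v)=\tau(v)/\tau(\Phi(v))$. In particular,
$\Phi$ maps ${\cal C}_c$ into itself.
\item[(ii)] $\|F_{\Psi(v)}-F_v\|\le C\|\Psi(v)-v\|^2\le C'\bigl(\tau(\Phi(v))-\tau(v)\bigr)$,
with constants independent of $v\in{\cal C}_c$.
\item[(iii)] If $\Psi(v)=v$ and $|F_v|\le1$ on $E$, then the real derivative $D\Psi(v)$ has
spectral radius at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v_k=\Phi^k(v)$, $P_k=P_{v_k}$ and $\tau_k=\tau(v_k)$. Every monic $Q$ of degree $s$
satisfies $v_0^*Q(B)v_1=\tau_0$, and hence $\|Q(B)v_1\|\ge\tau_0$. Taking $Q=P_1$ gives
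(i), and also $\|v_2-v_0\|^2=2(\tau_1-\tau_0)/\tau_1$.

Put $f=P_0-P_2$, which has degree less than $s$, and $G=f(B)P_0(B)$. By orthogonality,
$v_0^*Gv_0=0$ and $v_2^*Gv_0=\tau_0v_2^*f(B)v_1=0$. Therefore
\[
\|f(B)v_2\|^2=v_2^*Gv_2=(v_2-v_0)^*G(v_2-v_0)\le C\|f\|\,\|v_2-v_0\|^2 .
\]
By compactness $\|f\|\le C\|f(B)v_2\|$, so $\|P_2-P_0\|\le C\|v_2-v_0\|^2$. Since $\Phi$ is
Lipschitz continuous, the same bound holds for $\|P_3-P_1\|$ and for $\tau_3-\tau_0$. This
proves (ii).

For (iii), let $J=D\Psi(v)$, and let $\dot F[h]$ be the derivative of $F_v$ in the
direction $h$. Then
\[
Jh=F_v(B)h+\dot F[h](B)v .
\]
The space $X_1=\ker(F_v(B)-I)$ contains $v$ and is invariant under $B$, so it is
invariant under $J$. On the quotient by $X_1$, the map $J$ acts as $F_v(B)$, whose
spectral radius is at most one. The first inequality in (ii) holds near $v$, off the
unit sphere as well by homogeneity. Differentiating it at $v$ gives
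$\dot F[(J-I)h]=0$. For $h\in X_1$ we have $(J-I)h=\dot F[h](B)v$, and so $(J-I)^2=0$
on $X_1$.
\end{proof}

\begin{lemma}\label{lem:cycles}
If $\Psi(v)=v$, then $F_v$ is cyclic. Every vector whose support has exactly $s+1$ points
is fixed by $\Psi$. Every cyclic polynomial equals $F_v$ for a unit vector $v$ whose
support is its set of nodes.
\end{lemma}

\begin{proof}
If $\Psi(v)=v$, then $F_v=1$ on the support. Moreover, $P_v$ changes sign at least $s$ times
along the support, since otherwise $fP_v$ would be positive there for some $f$ of degree
less than $s$. Choose as nodes $s+1$ points at which the signs alternate.

Now let $v$ have support $t_0<\cdots<t_s$ and weights $\omega_i$, and put
$W(y)=\prod_i(y-t_i)$. The null space of the $s\times(s+1)$ Vandermonde matrix on these
points is spanned by the vector with entries $1/W'(t_i)$. Hence a monic $P$ of degree $s$
equals $P_v$ if and only if
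\begin{equation}\label{weights}
\omega_iP(t_i)W'(t_i)\quad\text{is independent of }i .
\end{equation}
Applying this to $v$ and to $\Phi(v)$ shows that $F_v$ is constant on the support. Thus
$\Psi(v)=\pm v$, and the sign is positive by Lemma~\ref{lem:forsythe}(i).

Finally, a cyclic $F$ is a positive multiple of $PQ$, where $P=\prod_i(y-a_i)$ and
$Q=\prod_i(y-b_i)$. The numbers $1/(P(t_i)W'(t_i))$ are positive, and we take weights
proportional to them. Then \eqref{weights} gives $P_v=P$ and $P_{\Phi(v)}=Q$. Since $F_v$ and
$F$ both equal one at the nodes, they coincide.
\end{proof}

\begin{lemma}\label{lem:generic}
For almost every unit vector $g$, the polynomials $F_{\Psi^j(g)}$ converge to an admissible
polynomial $F$. Every limit point $v$ of $\Psi^j(g)$ then satisfies $\Psi(v)=v$ and $F_v=F$.
\end{lemma}

\begin{proof}
For every unit $g\in{\cal D}$, the numbers $\tau(\Phi^k(g))$ increase and are bounded.
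By Lemmas~\ref{lem:forsythe}(ii) and \ref{lem:cycles}, the limit $F$ exists, it is
cyclic, and the limit points have the stated properties.

For $\mu\in E$ and $k\ge0$, the number $P_{\Phi^k(g)}(\mu)$ is a real analytic function of the
weights of $g$ on the open simplex. We claim that it is not identically zero. For any
nodes and large $c$, the polynomial
\[
1-c(y-t_0)(t_s-y)\prod_{i=1}^{s-1}(y-t_i)^2
\]
is cyclic and has no zero in $E$. At the corresponding fixed point of $\Psi$, our function
is nonzero. By continuity, it is also nonzero at nearby vectors of full support.

Thus, for almost every $g$, no weight of any $\Phi^k(g)$ vanishes. The projection of
$\Psi^j(g)$ at $\mu$ is bounded and nonzero, and at each step it is multiplied by
$F_{\Psi^j(g)}(\mu)$. Hence $|F(\mu)|\le1$.
\end{proof}

\section{Convergence with the unpreconditioned Lanczos method}\label{sec:main}

Our main result is the following criterion.

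\begin{theorem}\label{thm:main}
Let $\lambda$ be a simple eigenvalue of a Hermitian matrix with more than $m$ distinct
eigenvalues, and let $\kappa$ be defined by \eqref{kappa}.
\begin{enumerate}
\item[(i)] If $\kappa>1$, then $\lambda$ is attracting for Algorithm~\ref{alg}, and any
$\gamma\in(\kappa^{-1/2},1)$ can be achieved in \eqref{attract}.
\item[(ii)] If $\kappa<1$, then $\lambda$ is repelling.
\end{enumerate}
\end{theorem}

Both the algorithm and $\kappa$ are invariant under affine changes of $A$. In this
section we therefore take $\lambda=0$, and we let $B$ be the restriction of $A$ to
$x^\perp$. Define
\begin{equation}\label{zk}
z_k=\frac{Au_k}{x^*u_k}\in x^\perp,\qquad \rho_k=\|z_k\|,
\end{equation}
with $\rho_k=\infty$ if $x^*u_k=0$. The ratio $\rho_k/\tan\phi_k$ lies between two positive
constants. Let $v_k$ denote a unit vector parallel to $z_k$, with its phase at our
disposal. We take $v_0=Be/\|Be\|$, and note that $e\mapsto v_0$ is a diffeomorphism of the
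unit sphere of $x^\perp$.

\begin{lemma}\label{lem:linear}
For each $c>0$ there are $C$ and $\rho_*>0$ with the following property. If
$v_k\in{\cal C}_c$ and $0<\rho_k\le\rho_*$, then $\rho_{k+1}>0$ and
\begin{equation}\label{radial}
\left|\frac{\rho_k}{\rho_{k+1}}-\frac{|P_{v_k}(0)|}{\tau(v_k)}\right|\le C\rho_k .
\end{equation}
If $\rho_{k+1}$ is finite, the phase of $v_{k+1}$ can be chosen so that
\begin{equation}\label{angular}
\|v_{k+1}-\Phi(v_k)\|\le C\rho_k .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$, and scale $u$ so that $x^*u>0$. Then $u=x+O(\rho)$, $\theta=O(\rho^2)$ and
$r=z+O(\rho^2)$. With $\Pi=I-uu^*$, put
\[
\widetilde B=\Pi(A-\theta I)\Pi=A+O(\rho).
\]
We have $(A-\theta I)u=r\perp u$, and $(A-\theta I)t=\widetilde Bt+(r^*t)u$ for $t\perp u$. Hence
${\cal K}_m(A,u)=\mathrm{span}\{u\}\oplus{\cal K}_s(\widetilde B,r)$.

The moments $r^*\widetilde B^jr/\rho^2$, $j\le2s$, differ from $v^*B^jv$ by $O(\rho)$, and the Gram
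matrices of $v,Bv,\ldots,B^sv$ are uniformly positive definite on ${\cal C}_c$. So the monic
$\widetilde P$ of degree $s$ with $\widetilde P(\widetilde B)r\perp{\cal K}_s(\widetilde B,r)$ satisfies
$\widetilde P=P_v+O(\rho)$. Write $\widetilde P(y)=\widetilde P(0)+yR(y)$, and put
\begin{equation}\label{w}
w=\widetilde P(0)u+R(\widetilde B)r\ne0 .
\end{equation}
Then
\[
(A-\theta I)w=\widetilde P(\widetilde B)r+\bigl(r^*R(\widetilde B)r\bigr)u .
\]
The first term is orthogonal to ${\cal K}_m(A,u)$, so $w$ is the vector of Step 4. Moreover,
\begin{equation}\label{expand}
x^*w=P_v(0)+O(\rho),\qquad Aw=P_v(B)z+O(\rho^2).
\end{equation}
Since $z_{k+1}=Aw/(x^*w)$ and $\|P_v(B)z\|=\tau(v)\rho\ge c\rho$, both estimates follow.
\end{proof}

As long as the lemma applies, \eqref{radial} gives
\begin{equation}\label{twostep}
\rho_k\le C\rho_{k+1},\qquad
\frac{\rho_k}{\rho_{k+2}}=|F_{v_k}(0)|+O(\rho_k+\rho_{k+1}).
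\end{equation}
The first inequality and \eqref{angular} give, for each fixed $l$,
\begin{equation}\label{block}
\|v_{k+l}-\Phi^l(v_k)\|\le C_l\,\rho_{k+l}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:strict}, there is a strictly admissible $F$ with $|F(0)|>\gamma^{-2}$.
By Lemma~\ref{lem:cycles}, $F=F_{v_*}$ for a unit vector $v_*$ supported on the nodes.
Write $v=v'+v''$, where $v'$ is the projection onto the eigenspaces of the nodes.

Choose $q<1$ and a small closed neighborhood ${\cal N}$ of $v_*$ in the unit sphere on which
$|F_v(0)|>\gamma^{-2}$, $|F_v|\le q$ at the other points of $E$, and $v'$ has $s+1$ points in
its support. Lemma~\ref{lem:cycles} gives $\Psi(v')=v'$. Hence, on ${\cal N}$,
\[
\|\Psi(v)-v\|\le C\|v''\|,\qquad \|\Psi(v)''\|\le q\|v''\| .
\]
Also $|P_v(0)|$ is bounded below on ${\cal N}$, because $|F_v(0)|$ is.
If $v_{2j}\in{\cal N}$ and $\rho_{2j}$ is small, Lemma~\ref{lem:linear} and
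\eqref{twostep} therefore yield
\[
\rho_{2j+1}\le C\rho_{2j},\qquad \rho_{2j+2}\le\gamma^2\rho_{2j},\qquad
\|v_{2j+2}-\Psi(v_{2j})\|\le C\rho_{2j}.
\]
Suppose that $v_0,v_2,\ldots,v_{2j}$ lie in ${\cal N}$. Summing
$\|v_{2i+2}''\|\le q\|v_{2i}''\|+C\rho_{2i}$ gives
$\sum_{i\le j}\|v_{2i}''\|\le C(\|v_0''\|+\rho_0)$. Consequently
\[
\|v_{2j+2}-v_*\|\le\|v_0-v_*\|+C\sum_{i\le j}\bigl(\|v_{2i}''\|+\rho_{2i}\bigr)
\le C\bigl(\|v_0-v_*\|+\rho_0\bigr),
\]
with $C$ independent of $j$. If $\|v_0-v_*\|$ and $\rho_0$ are small enough, then by induction
all $v_{2j}$ lie in ${\cal N}$, and $\rho_k\le C\gamma^k\rho_0$.
\end{proof}

The second part is more delicate, because the directions need not converge and their
limit points need not be stable. We show that the error grows faster than the nonlinear
terms can change its direction.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $v_0=g$ satisfy the conclusion of Lemma~\ref{lem:generic}, with limit polynomial $F$,
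and put $g_k=\Phi^k(g)$. Choose $\Gamma>1$ with $|F(0)|<1/\Gamma$. We use
Lemma~\ref{lem:linear} with $c=\tau(g)/2$. The set ${\cal C}_c$ contains all unit vectors within
a fixed distance of any $g_k$.

Let $\Omega$ be the compact set of limit points of $g_{2j}$. For $v\in\Omega$ we have
$D(\Psi^N)(v)=(D\Psi(v))^N$. The maps $D\Psi(v)$ are uniformly bounded, and by
Lemma~\ref{lem:forsythe}(iii) their spectral radii are at most one. The Schur form gives
$\|D(\Psi^N)(v)\|\le CN^{2n}$ uniformly on $\Omega$. Fix $N$ so that this bound is at most
$\Gamma^N/4$. There are then $\eta>0$ and an even $k_0$ such that, for every even $k\ge k_0$,
\begin{itemize}
\item $\Psi^N$ has Lipschitz constant at most $\Gamma^N/2$ on the ball of radius $\eta$ about $g_k$;
\item $|F_{g_k}(0)|\le1/\Gamma-\eta$.
\end{itemize}
With the constants of \eqref{block}, put $K=\max\{C_{k_0},2C_{2N}\}$. All these choices depend
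on $g$ but not on $\rho_0$.

Suppose that $\rho_0>0$ and $\rho_k\le\delta$ for all $k$, where $\delta$ is small in terms of these
choices. By \eqref{angular}, the vectors $v_0,\ldots,v_{k_0}$ lie within $O(\delta)$ of
$g_0,\ldots,g_{k_0}$, and so in ${\cal C}_c$. Thus \eqref{block} gives
\begin{equation}\label{cone}
\|v_k-g_k\|\le K\rho_k
\end{equation}
for $k=k_0$.

Assume \eqref{cone} for some even $k\ge k_0$. Then $\|v_l-g_l\|=O(\delta)$ for
$k\le l\le k+2N$, uniformly in $k$. So these vectors lie in ${\cal C}_c$, and \eqref{twostep} gives
$\rho_{l+2}\ge\Gamma\rho_l$ for $l=k,k+2,\ldots,k+2N-2$. Hence $\rho_{k+2N}\ge\Gamma^N\rho_k$, and
\[
\|v_{k+2N}-g_{k+2N}\|\le\tfrac12\Gamma^NK\rho_k+C_{2N}\rho_{k+2N}\le K\rho_{k+2N}.
\]
By induction $\rho_{k_0+2Nj}\ge\Gamma^{Nj}\rho_{k_0}$ for all $j$. This contradicts
$\rho_k\le\delta$ and proves \eqref{repel}.
\end{proof}

{\bf Remark 1}. An extreme eigenvalue has $\kappa>1$ for every $m\ge2$, since admissible
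polynomials exceed one outside $[\min E,\max E]$.

{\bf Remark 2}. For an interior eigenvalue, the cone in \eqref{attract} can never be replaced
by a full neighborhood. Choose nodes with $t_0<0<t_s$, and a monic $P$ of degree $s$ with
$P(0)=0$ and one zero between any two consecutive nodes. By \eqref{weights}, $P=P_v$ for some
$v$. For $v_0=v$, estimate \eqref{radial} gives $\rho_1\ge1/C$, however small $\rho_0$ is.

{\bf Remark 3}. The criterion also applies to a nonsingular Hermitian linear system whose
matrix $B$ has spectrum $E$, $|E|>s$, when the Lanczos method is restarted every $s$ steps.
Its residuals satisfy $z_{k+1}=P_{z_k}(B)z_k/P_{z_k}(0)$, so \eqref{radial} and \eqref{angular}
hold with $C=0$. If $\kappa_s(E,0)>1$, the method converges for an open set of initial
residuals. If $\kappa_s(E,0)<1$, it breaks down or diverges geometrically for almost every
initial residual.

\section{Location of the attracting eigenvalues}\label{sec:where}

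Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A$. In this section
$\lambda$ is simple and lies strictly between them.

\begin{theorem}\label{thm:two}
Let $m=2$. If $\lambda$ is strictly closer to $(\lambda_{\min}+\lambda_{\max})/2$ than every other
eigenvalue, then it is attracting. If some other eigenvalue is strictly closer, then
$\lambda$ is repelling.
\end{theorem}

\begin{proof}
Put $p(y)=(y-\lambda_{\min})(\lambda_{\max}-y)$ and $M=\max_Ep$. The admissible polynomials are
$F=1-cp$ with
\[
4/(\lambda_{\max}-\lambda_{\min})^2\le c\le2/M,
\]
where there is no upper bound if $M=0$. Thus $F(\lambda)$ is bounded above by a number less than
one, and its infimum is $1-2p(\lambda)/M$. So $\kappa>1$ if $p(\lambda)>M$, and $\kappa<1$ if
$p(\lambda)<M$.
\end{proof}

The restriction $c\le2/M$ is the classical stability condition for the zigzag of steepest
descent \cite{akaike}. Here it selects a single interior eigenvalue.

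For general $m$, we scale the spectrum into $[-1,1]$ and write eigenvalues as cosines of
angles in $[0,\pi]$.

\begin{theorem}\label{thm:edge}
Let $\lambda=\cos\alpha$ and $\lambda_{\max}=\cos\alpha_1$. Suppose that every angle in $[0,\pi]$ lies
within $d$ of the angle of a point of $E$. If
\begin{equation}\label{edge}
(m-1)(\alpha-\alpha_1+2d)<\frac{\pi}{2},
\end{equation}
then $\lambda$ is repelling.
\end{theorem}

\begin{proof}
Let $F$ be admissible, $f(\psi)=F(\cos\psi)$ and $M=\max|f|\ge1$. The Bernstein--Szeg\H{o}
inequality \cite[Section 5.1]{borwein} for real trigonometric polynomials of degree $2s$
states that $(f')^2+4s^2f^2\le4s^2M^2$. So $\arcsin(f/M)$ has Lipschitz constant at most $2s$.
Within distance $d$ of a maximum point of $|f|$ there is a point where $|f|\le1$. Therefore
\[
\arcsin(1/M)\ge\pi/2-2sd>0 .
\]
This bounds $M$, so the admissible polynomials form a compact set.

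If $\kappa\ge1$, we can thus choose $F$ with $|f(\alpha)|\ge1$. We have $f(\alpha_1)=1$, and by
\eqref{inside} $f$ vanishes between $\alpha_1$ and $\alpha$. Hence
\[
2s(\alpha-\alpha_1)\ge2\arcsin(1/M)\ge\pi-4sd,
\]
which contradicts \eqref{edge}.
\end{proof}

For example, let $A=\mathrm{tridiag}(-1,2,-1)$ have order $n$. The eigenvalues of $I-A/2$ have
the angles $j\pi/(n+1)$, and we may take $d=\pi/(n+1)$. So, for $2\le j\le n-1$, the $j$th
smallest eigenvalue of $A$ is repelling whenever
\begin{equation}\label{laplace}
m-1<\frac{n+1}{2(j+1)} .
\end{equation}
For $j=2$ this is $m-1<(n+1)/6$, whereas the smallest eigenvalue is attracting already for $m=2$.

\subsection{Spectra that fill an interval}

Let $s\ge2$. For $c>0$ and $-1=t_0<t_1<\cdots<t_s=1$, consider
\begin{equation}\label{G}
G(y)=c(1-y^2)\prod_{l=1}^{s-1}(y-t_l)^2 .
\end{equation}
It has one maximum point $y_i$ in each $(t_{i-1},t_i)$. We call $H_i=G(y_i)$ its $i$th height.
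That such a polynomial is determined by its heights is a case of a theorem of Davis
\cite{davis}. We also need to know how it depends on them.

\begin{lemma}\label{lem:heights}
The map $(c,t_1,\ldots,t_{s-1})\mapsto H=(H_1,\ldots,H_s)$ is a diffeomorphism onto
$(0,\infty)^s$. For $1\le i<s$, the node $t_i$ is strictly increasing in $H_j$ for $j\le i$ and
strictly decreasing for $j>i$. The point $y_i$ is strictly increasing in $H_j$ for $j<i$ and
strictly decreasing for $j>i$.
\end{lemma}

\begin{proof}
A variation of the parameters changes $\log G$ by
\[
\varphi(y)=\frac{\dot c}{c}-2\sum_{l=1}^{s-1}\frac{\dot t_l}{y-t_l}
=\frac{N(y)}{\prod_{l=1}^{s-1}(y-t_l)},
\]
where $N$ can be any polynomial of degree less than $s$. It changes $\log H_i$ by $\varphi(y_i)$.
Interpolation at $y_1,\ldots,y_s$ shows that the map is a local diffeomorphism.

If $H$ stays in a compact subset of $(0,\infty)^s$, then $c$ is bounded above and below, because
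$\max_{[-1,1]}G/c$ is. No interval $(t_{i-1},t_i)$ can then shrink to a point. So the map is
proper, hence a covering of a simply connected set by a connected one, and hence bijective.

Now vary only $H_j$, so that $\varphi(y_j)=1$ and $\varphi(y_i)=0$ for $i\ne j$. These $s-1$ simple
zeros and the simple poles $t_l$ account for all sign changes of $\varphi$. Following the signs
outwards from $y_j$, we see that the residue $-2\dot t_i$ is negative for $i\ge j$ and positive
for $i<j$. We also see that $\varphi'(y_i)$ is positive for $i>j$ and negative for $i<j$. Finally,
$\dot y_i=-\varphi'(y_i)/(\log G)''(y_i)$, and $(\log G)''<0$.
\end{proof}

Define the \emph{bands}
\begin{align*}
I_i&=\{t_i(H):H\in[1,2]^s\},&&1\le i\le s-1,\\
J_i&=\{y_i(H):H\in[1,2]^s,\ H_i=2\},&&1\le i\le s,
\end{align*}
and let ${\cal B}_s$ be their union. There are $2s-1=2m-3$ of them. Let $H^{(i)}$ consist of $i$
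ones followed by twos, and let $\bar H^{(i)}$ consist of $i$ twos followed by ones. By
Lemma~\ref{lem:heights},
\begin{equation}\label{ends}
I_i=\bigl[t_i(H^{(i)}),\,t_i(\bar H^{(i)})\bigr],\qquad
J_i=\bigl[y_i(H^{(i-1)}),\,y_i(\bar H^{(i)})\bigr].
\end{equation}

\begin{theorem}\label{thm:bands}
Fix $m\ge3$. Let $A_\nu$ be Hermitian matrices with $\lambda_{\min}=-1$ and $\lambda_{\max}=1$, such
that the largest gap between consecutive eigenvalues tends to zero. Let $\lambda_\nu\in(-1,1)$ be a
simple eigenvalue of $A_\nu$, with $\lambda_\nu\to\lambda_*\in[-1,1]$.
\begin{enumerate}
\item[(i)] If $\lambda_*\notin{\cal B}_s$, then $\lambda_\nu$ is repelling for all large $\nu$.
\item[(ii)] If $\lambda_*$ is interior to one of the bands, then $\lambda_\nu$ is attracting for all
large $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_\nu$ be the spectrum of $A_\nu$ without $\lambda_\nu$. These sets also become dense in $[-1,1]$.

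(i) Suppose that $\kappa_s(E_\nu,\lambda_\nu)\ge1$ along a subsequence. Choose admissible $F_\nu$ with
$|F_\nu(\lambda_\nu)|\ge1$. Interpolation at $2s+1$ well separated points of $E_\nu$ bounds their
coefficients. We may therefore assume that $F_\nu\to F$ and that the nodes and zeros converge.
The derivatives are bounded, so the zeros stay away from the nodes, and the limiting nodes
$-1=t_0<\cdots<t_s=1$ are distinct.

Since $|F|\le1$ on $[-1,1]$, the polynomial $1-F$ has double zeros at $t_1,\ldots,t_{s-1}$. Thus
it has the form \eqref{G}. Its heights are at most two, and they are at least one because $F$
vanishes in every $(t_{i-1},t_i)$. Now $|F(\lambda_*)|=1$, and $\lambda_*\ne\pm1$ by \eqref{inside}.
If $F(\lambda_*)=1$, then $\lambda_*$ lies in some $I_i$. If $F(\lambda_*)=-1$, it lies in some $J_i$.
Both contradict $\lambda_*\notin{\cal B}_s$.

(ii) For parameters $(c,t_1,\ldots,t_{s-1})$, put
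\[
G_\nu(y)=c(1-y^2)\prod_{l=1}^{s-1}\bigl((y-t_l)^2-\mathrm{dist}(t_l,E_\nu)^2\bigr).
\]
This polynomial is nonnegative on $E_\nu$. It vanishes at $\pm1$ and at a point of $E_\nu$ nearest
to each $t_l$, and these points will be the nodes. It depends continuously on the parameters and
tends to $G$, uniformly on compact parameter sets.

Suppose first that $\lambda_*$ is interior to $I_i$. On the segment from $H^{(i)}$ to $\bar H^{(i)}$
there is an $H\in(1,2)^s$ with $t_i(H)=\lambda_*$. Take its parameters, but replace $t_i$ by
$\lambda_\nu$. For large $\nu$ we have $0\le G_\nu<2$ on $E_\nu$, and $G_\nu(y_j)>1$ for all $j$. Hence
$F=1-G_\nu$ is admissible. Since $\lambda_\nu\notin E_\nu$, we have $G_\nu(\lambda_\nu)<0$, and so
$F(\lambda_\nu)>1$.

Suppose next that $\lambda_*$ is interior to $J_i$. Along the segment from $H^{(i-1)}$ to
$\bar H^{(i)}$, the point $y_i$ is strictly increasing. Choose a closed subsegment on which $H_i=2$,
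all other heights lie in $(1,2)$, and $y_i$ runs from below $\lambda_*$ to above it. There $G$ has a
unique and nondegenerate maximum on $[-1,1]$. For large $\nu$, the same is true of $G_\nu$. Its maximum
point depends continuously on $H$ and tends to $y_i$ uniformly. By the intermediate value theorem, we
can choose $H$ so that this point is $\lambda_\nu$. Then
\[
M_\nu=\max_{E_\nu}G_\nu<G_\nu(\lambda_\nu),\qquad M_\nu\to2 .
\]
The polynomial $F=1-2G_\nu/M_\nu$ has $|F|\le1$ on $E_\nu$ and is negative at every $y_j$ for large
$\nu$. So it is admissible, and $F(\lambda_\nu)<-1$.

In both cases $\kappa>1$, and Theorem~\ref{thm:main} applies.
\end{proof}

For $m=3$ the bands can be computed by hand. The maximum points of $(1-y^2)(y-t_1)^2$ satisfy
$y_1y_2=-1/2$ and $t_1=2(y_1+y_2)$. The condition $H_1=2H_2$ becomes $(4p-1)^3=32p(1-p)^3$ for
$p=y_2^2$, which gives $p=0.54499\ldots$. To four digits,
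\[
{\cal B}_2=[-0.7071,-0.6773]\cup[-0.1219,0.1219]\cup[0.6773,0.7071].
\]
These bands cover about $15\%$ of the interval. For large $m$ the bands merge, except near the ends.

\begin{theorem}\label{thm:cover}
For $s\ge2$, the smallest and largest points of ${\cal B}_s$ are $\mp\cos(\pi/2s)$. There is an
absolute constant $C_0$ such that $\cos\alpha$ is interior to a band whenever
$s\min\{\alpha,\pi-\alpha\}\ge C_0$.
\end{theorem}

\begin{proof}
Reversing the order of the heights reflects $G$, so the family of bands is symmetric about zero.
If $\cos\alpha\in{\cal B}_s$, then $|F(\cos\alpha)|=1$ for some $F=1-G$ with heights in $[1,2]$. The
argument for Theorem~\ref{thm:edge}, with $M=1$ and $\alpha_1=0$, gives $2s\alpha\ge\pi$. Equality is
attained by $y_s$ for $G(\cos\psi)=2\sin^2s\psi$.

For the second assertion, let $0<\alpha\le\pi/2$. We use the Bernstein--Szeg\H{o} construction
\cite[Section 2.6]{szego}. Suppose that a polynomial $p$ of degree at most $s$ has no zero in the
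closed unit disk, and that
\begin{equation}\label{p}
\max_{|\zeta|=1}|p(\zeta)|<\sqrt2\,\min_{|\zeta|=1}|p(\zeta)|,\qquad
\arg p(e^{\mathrm i\alpha})\equiv s\alpha\pmod\pi .
\end{equation}
The polynomial $\zeta^sp(1/\zeta)$ has all its $s$ zeros in the open disk. So the argument of
$Z(\psi)=e^{\mathrm is\psi}p(e^{-\mathrm i\psi})$ increases strictly, by $s\pi$, as $\psi$ goes from $0$
to $\pi$. Thus $\mathrm{Im}\,Z$ is a sine polynomial of degree $s$ with exactly $s-1$ zeros in
$(0,\pi)$, and $\alpha$ is one of them. Hence $(\mathrm{Im}\,Z)^2=G(\cos\psi)$ for a polynomial of the
form \eqref{G}.

Between consecutive zeros, $Z$ is purely imaginary at some point. So every height lies between the
minimum and the maximum of $|p|^2$ on the circle. After scaling, $H\in(1,2)^s$, and
$\cos\alpha=t_i(H)$ is interior to $I_i$ for some $i$.

It remains to construct $p$. Put $\ell=\lfloor\pi/(2\alpha)\rfloor$ and
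$\beta=\ell\alpha\in[\pi/4,\pi/2]$, and let
\[
f(\zeta)=\sum_{k=1}^N\frac{\sin k\beta}{k}\,\zeta^k .
\]
The classical bound $|\sum_{k\le N}k^{-1}\sin k\psi|\le2$ gives $|\mathrm{Re}\,f|\le2$ on the unit
circle, and hence in the disk. On the other hand,
\[
\mathrm{Im}\,f(e^{\mathrm i\beta})=\sum_{k=1}^N\frac{\sin^2k\beta}{k}\longrightarrow\infty
\qquad(N\to\infty),
\]
uniformly for $\beta\in[\pi/4,\pi/2]$. Fix an absolute $N$ for which this sum is at least $24\pi$.

For $0\le\sigma\le1/12$, the modulus of $\exp(\sigma f)$ lies in $[e^{-1/6},e^{1/6}]$ on the closed disk,
and $e^{1/3}<\sqrt2$. As $\sigma$ runs through this range, its argument at $e^{\mathrm i\beta}$ increases by
at least $2\pi$. Replace the exponential by its Taylor polynomial of a large absolute degree $N'$. The
resulting polynomials $p_\sigma$ have no zero in the closed disk and satisfy the first condition in
\eqref{p}. Their argument at $e^{\mathrm i\beta}$ still varies continuously by more than $\pi$.

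So, for some $\sigma$, the polynomial $p(\zeta)=p_\sigma(\zeta^\ell)$ satisfies \eqref{p}. Its degree is at
most $NN'\pi/(2\alpha)$, which is at most $s$ if $s\alpha\ge C_0=NN'\pi/2$.
\end{proof}

{\bf Remark 4}. In the setting of Theorem~\ref{thm:bands}, let $\varrho=(1-|\lambda_*|)/2>0$ be the
distance to the nearer end of the spectrum, divided by its spread. For each fixed $m\ge3$ and all
large $\nu$, the eigenvalue $\lambda_\nu$ is
\[
\text{repelling if }\ m-1<\frac{\pi}{4\arcsin\sqrt\varrho},\qquad
\text{attracting if }\ m-1\ge\frac{C_0}{2\sqrt\varrho}.
\]
The threshold therefore has exact order $\varrho^{-1/2}$, and the gap between $\lambda_\nu$ and its
neighbors does not enter it. The first bound cannot be improved, by Theorems~\ref{thm:bands} and
\ref{thm:cover}. The constant $C_0$ that our proof gives is extremely large, and we have not tried to
reduce it. Attraction also says nothing about the size of the cone, and the rate may be close to one.

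\section{Convergence with a tuned preconditioned Lanczos method}\label{sec:tuned}

Let ${\cal Q}_k$ be Hermitian positive definite preconditioners such that, for small $\phi_k$,
\begin{equation}\label{tune}
{\cal Q}_ku_k=u_k,\qquad \|{\cal Q}_k-{\cal Q}_*\|\le C\tan\phi_k ,
\end{equation}
where ${\cal Q}_*$ is a fixed Hermitian positive definite matrix with ${\cal Q}_*x=x$. With
$L_k={\cal Q}_k^{1/2}$, Step 4 of Algorithm~\ref{alg} is applied to $L_k^{-1}(A-\theta_kI)L_k^{-1}$ and
$u_k$. If $\hat w$ is the result, then $u_{k+1}$ is the normalization of $L_k^{-1}\hat w$.

The main example is ${\cal Q}_k=\Pi_kQ\Pi_k+u_ku_k^*$, where $Q$ is a fixed Hermitian positive definite
matrix and $\Pi_k=I-u_ku_k^*$. The method then coincides with the simplified Jacobi--Davidson method with
$s$ steps of preconditioned CG, whenever the latter is defined \cite{simoncini,freitag}.

\begin{theorem}\label{thm:tuned}
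Assume \eqref{tune}, and let $\lambda$ be simple. Let $B$ be the restriction of
${\cal Q}_*^{-1/2}(A-\lambda I){\cal Q}_*^{-1/2}$ to $x^\perp$, and suppose that its spectrum $\widehat E$ has
at least $m$ points. Then $\lambda$ is attracting for the preconditioned method if
$\kappa_s(\widehat E,0)>1$, and repelling if $\kappa_s(\widehat E,0)<1$.
\end{theorem}

\begin{proof}
Take $\lambda=0$, put $L_*={\cal Q}_*^{1/2}$, and replace \eqref{zk} by $z_k=L_*^{-1}Au_k/(x^*u_k)$.
This vector lies in $x^\perp$, and its norm $\rho_k$ is comparable to $\tan\phi_k$. The map from $e$ to the
direction of $z_0$ is again a diffeomorphism. It suffices to verify Lemma~\ref{lem:linear}, since the proof
of Theorem~\ref{thm:main} uses nothing else about the algorithm.

Drop the index, scale $u$ so that $x^*u>0$, and put $\widehat A=L^{-1}(A-\theta I)L^{-1}$. From $Lu=u$ and
$L=L_*+O(\rho)$ we get
\[
u^*\widehat Au=0,\qquad \widehat Au=L^{-1}r=z+O(\rho^2),\qquad
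\Pi\widehat A\Pi=L_*^{-1}AL_*^{-1}+O(\rho).
\]
Construction \eqref{w}, applied to $\widehat A$, therefore gives
\[
\hat w=P_v(0)u+O(\rho),\qquad \widehat A\hat w=P_v(B)z+O(\rho^2).
\]
For $w=L^{-1}\hat w$, it follows that $x^*w=P_v(0)+O(\rho)$. Also $L^{-1}(A-\theta I)w=\widehat A\hat w=O(\rho)$.
Replacing $L$ by $L_*$ and $\theta$ by zero changes this vector by $O(\rho^2)$. Thus
$L_*^{-1}Aw=P_v(B)z+O(\rho^2)$, which is the counterpart of \eqref{expand}.
\end{proof}

The results of Section~\ref{sec:where} now apply with $\widehat E$ in place of $E$ and $0$ in place of
$\lambda$. For instance, suppose that $\lambda$ is interior and that one preconditioned CG step is taken.
Then $\lambda$ is repelling as soon as some point of $\widehat E$ is closer than zero to the midpoint of
$\widehat E$. The tuning ${\cal Q}_ku_k=Au_k$ used in \cite{jia} leads to a different map for the directions
and is not covered by Theorem~\ref{thm:tuned}.

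\section{Conclusions}\label{sec:conc}

For the inexact RQI with a fixed number of Lanczos steps, a simple eigenvalue attracts an open cone of nearby
starting vectors if $\kappa>1$, and it repels almost every direction of error if $\kappa<1$. Two steps always
suffice at the ends of the spectrum. An interior eigenvalue close to an end of a finely spaced spectrum can
require a number of steps proportional to the order of the matrix, and no accuracy of the starting vector
compensates for a smaller number. This gives a rigorous reason for the contrast between extreme and interior
eigenvalues observed in \cite{jia}.

The results are local. We have not excluded that an orbit repelled from an eigenvector later returns and
converges to it, and we have left the borderline case $\kappa=1$ undecided. It would also be useful to know the
measure of the attracted directions when $\kappa>1$, and the smallest $m$ for which the bands merge in the
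middle of the spectrum.

\end{document}
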